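# Tracy–Widom fluctuations of the longest common subsequence for binary sequences of independent short blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matzinger and Torres proved that the longest common subsequence (LCS) has linear variance in a binary block model. They suggested that, for shorter sequences, an LCS should fluctuate like the longest increasing subsequence of a permutation. We prove this picture for two independent binary sequences of $N$ blocks, whose lengths are $0,1,2$ with probabilities $\eta,1-\varepsilon,\varepsilon-\eta$, in the limit $\varepsilon\to0$. Up to logarithmic factors in the conditions, the results are as follows. If $\eta=0$ and $\varepsilon^{-3/2}\ll N\ll\varepsilon^{-9/4}$, the LCS has GUE Tracy–Widom fluctuations. If $\eta\gg\varepsilon^{7/4}$, then for all $N\gg\varepsilon^{-3/2}$ its variance is asymptotic to $c\,\varepsilon N^{2/3}+2\eta N$, with $c$ explicit, and its law is asymptotically a convolution of a Tracy–Widom law and a Gaussian. We also show that the symmetric binary Markov chain with small repeat probability $\varepsilon$ has Chvátal–Sankoff constant $1-\varepsilon+\sqrt2\,\varepsilon^{3/2}+O(\varepsilon^{2-o(1)})$. The proofs rest on an exact identity, valid for arbitrary binary sequences, between the LCS and a longest increasing chain of lattice points.

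## 1 Introduction

### 1.1 Motivation

A *run* of a binary sequence is a maximal stretch of equal letters. Consider
$$x=0101100,\qquad y=0011010 .$$
Both sequences have five runs. Taking one letter from each run gives the common subsequence $01010$. Aligning the runs one to one gives nothing more, since the double letters lie in different runs. Nevertheless the LCS is $001100$:
$$
\begin{array}{c|cccccccc}
x&0&1&0&1&1&0&-&0\\ \hline
y&0&-&0&1&1&0&1&0
\end{array}
$$
The run $00$ of $y$ is aligned with $010$. This costs nothing, and it shifts the alignment by two runs. After the shift the two runs $11$ face each other, and one letter is gained.

A repeated letter thus has two uses: it can steer the alignment, or it can be matched with a repeated letter of the other sequence. When repeats are rare, an optimal alignment moves at bounded speed and collects rare rewards. This is the geometry of Ulam's problem on the longest increasing subsequence (LIS). We make the correspondence exact and use it to determine the fluctuations of the LCS.

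### 1.2 Notation and history

Write $|\mathrm{LCS}(x,y)|$ for the length of an LCS of $x$ and $y$. For two independent stationary sequences of length $n$, its mean divided by $n$ converges to the Chvátal–Sankoff constant $\gamma$ [7]. For the variance in the i.i.d. case, Chvátal and Sankoff suggested $o(n^{2/3})$, and the order $n^{2/3}$ predicted by last passage percolation is usually attached to their names. Waterman [19] conjectured the order $n$, which matches Steele's upper bound [18].

The linear order was proved by Lember and Matzinger [13] for strongly biased binary letters. Matzinger and Torres [17] proved it for independent blocks of lengths $l-1,l,l+1$ with $l$ large; see also [14]. Houdré and Işlak [9] obtained a central limit theorem for i.i.d. letters under a lower bound on the variance. The introduction of [17] proposes that both exponents are real: short sequences should behave like the LIS, whose limit law is Tracy–Widom [3], and long sequences should have linear variance. This is left there as an open question.

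The earlier connections with the LIS and the Tracy–Widom law concern modified problems or growing alphabets.

- Kiwi, Loebl and Matoušek [12] used the LIS to prove that $\gamma\sim2/\sqrt k$ for $k$ equiprobable letters, as $k\to\infty$.
- Majumdar and Nechaev [16] found the Tracy–Widom law when the match indicators are replaced by independent variables.
- Duan, Matzinger and Popescu [8] split an alignment score into a Gaussian part that does not depend on the alignment and a Tracy–Widom remainder. They allow only a small number of gaps, all in one sequence, and their rigorous theorem has Gaussian letters in one sequence. They ask whether such a remainder is Tracy–Widom in general.

The last work is the closest to ours, and our decomposition is of the same type. Bukh and Cox [6] studied the LCS of a periodic sequence and a random one. We know of no earlier Tracy–Widom limit for the unrestricted LCS of two identically distributed sequences over a fixed alphabet.

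Throughout, $\chi$ has the GUE Tracy–Widom law and $\xi$ is an independent standard normal variable. The parameter $\varepsilon$ is small, and $\kappa=\log(1/\varepsilon)$. The symbol $\Lambda$ denotes a fixed power of $\kappa$, which may change from one occurrence to the next. A quantity is *negligible* if it is $O(\varepsilon^A)$ for every $A$, uniformly in the other parameters. An event holds with *overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2 Model and main ideas

Let $0\le\eta\le\varepsilon$, and let $B_{X1},B_{X2},\dots,B_{Y1},B_{Y2},\dots$ be i.i.d. with
$$\mathrm P(B=0)=\eta,\qquad \mathrm P(B=1)=1-\varepsilon,\qquad \mathrm P(B=2)=\varepsilon-\eta .$$
The sequence $X$ consists of $N$ blocks. The $i$-th block has $B_{Xi}$ letters, equal to $0$ for odd $i$ and to $1$ for even $i$. The sequence $Y$ is built in the same way. This is the three-length model of [17] with $l=1$ and unequal probabilities, stopped after a fixed number of blocks. For $\eta=0$ the blocks are exactly the runs. Put
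$$L_N=|\mathrm{LCS}(X,Y)|,\qquad a_N=2^{-1/6}\varepsilon^{1/2}N^{1/3},\qquad b_N=\sqrt{2\eta N}.$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\to0$ and $N\ge\varepsilon^{-3/2}\kappa^C$. Assume that*
$$N\le\varepsilon^{-9/4}\kappa^{-C}\qquad\text{or}\qquad \eta\ge\varepsilon^{7/4}\kappa^{C}.$$
*Then*
$$\mathrm{VAR}[L_N]\sim 2^{-1/3}\,\mathrm{VAR}[\chi]\;\varepsilon N^{2/3}+2\eta N \tag{2.1}$$
*and*
$$\sup_t\Big|\mathrm P\big(L_N-\mathrm E L_N\le t\big)-\mathrm P\big(a_N(\chi-\mathrm E\chi)+b_N\xi\le t\big)\Big|\longrightarrow0 .$$

The two terms of (2.1) have the two conjectured orders. For $\eta=0$, and $N$ in the stated range, the limit is purely Tracy–Widom. Under the second condition there is no upper bound on $N$, so the theorem follows the transition all the way into the Gaussian regime.

**Example 2.1.** Take $\eta=\varepsilon^{5/3}$. The limit law is Tracy–Widom for $\varepsilon^{-3/2}\kappa^C\le N\ll\varepsilon^{-2}$, and Gaussian for all $N\gg\varepsilon^{-2}$. If $\varepsilon^2N\to t\in(0,\infty)$, then
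$$\varepsilon^{1/6}(L_N-\mathrm EL_N)\ \Longrightarrow\ 2^{-1/6}t^{1/3}(\chi-\mathrm E\chi)+\sqrt{2t}\,\xi .$$

Geometric block lengths give the symmetric Markov chain, which is the uniform i.i.d. sequence when $\varepsilon=1/2$.

**Theorem 2.2.** *Let $x,y$ be independent binary Markov chains in which each letter repeats the preceding one with probability $\varepsilon$. There is an absolute constant $C$ such that, as $\varepsilon\to0$,*
$$\gamma=1-\varepsilon+\sqrt2\,\varepsilon^{3/2}+O(\varepsilon^2\kappa^C). \tag{2.2}$$
*Suppose also that $\varepsilon^{-3/2}\kappa^C\le N\le\varepsilon^{-9/4}\kappa^{-C}$. Stop both chains after $N$ runs, or stop both after $N$ letters. Let $L$ be the length of their LCS and $R,R'$ their numbers of runs. In both cases,*
$$\frac{L-(R+R')/2-\sqrt2\,\varepsilon^{3/2}N}{a_N}\ \Longrightarrow\ \chi . \tag{2.3}$$

In the first case $(R+R')/2=N$, so $L$ itself has Tracy–Widom fluctuations. In the second case, (2.3) answers the question of [8] for this model and range.

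These theorems concern $\varepsilon\to0$ and give no limit law for the uniform i.i.d. sequence. When both conditions of Theorem 2.1 fail, we do not determine the law of $L_N$ in general.

### 2.1 The corrected score

Let $Z$ be the total number of empty blocks in $X$ and $Y$. It is binomial with parameters $2N$ and $\eta$, and it is the source of the Gaussian term. Define
$$S_N=L_N-N+Z .$$

**Theorem 2.3.** *There is an absolute constant $C_0$ such that, with $N_*=\varepsilon^{-9/4}\kappa^{-C_0}$, the following holds for arbitrary $\eta\in[0,\varepsilon]$ as $\varepsilon\to0$.*

*(a) If $\varepsilon^{-3/2}\kappa^{C_0}\le N\le2N_*$, then $(S_N-\sqrt2\,\varepsilon^{3/2}N)/a_N$ converges in law to $\chi$, and its second moment converges to that of $\chi$.*

*(b) For all $N\ge N_*$,*
$$|\mathrm ES_N-\sqrt2\,\varepsilon^{3/2}N|\le\Lambda\varepsilon^2N,\qquad \mathrm{VAR}[S_N]\le\Lambda\varepsilon^{7/4}N .$$

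The proof has three parts. Section 3 expresses the LCS as half the total number of runs plus the length of a longest increasing chain in a set $\Xi\subset\mathbb Z^2$. The sites of $\Xi$ are strongly dependent, because they come from two one-dimensional sequences. Section 4 replaces them by independent sites, one antidiagonal at a time. The main point there is that few sites of an antidiagonal can affect the longest chain. Section 5 returns to the block model and treats arbitrarily large $N$.

**Proof that Theorem 2.3 implies Theorem 2.1.** Take $C>C_0$ large. It suffices to argue along subsequences.

If $N>N_*$, then $\eta\ge\varepsilon^{7/4}\kappa^C$. Hence $b_N\to\infty$, and $\mathrm{VAR}[S_N]+a_N^2\le\Lambda\varepsilon^{7/4}N=o(b_N^2)$. Both claims follow from the central limit theorem for $Z$.

Let $N\le N_*$. Since $a_N\to\infty$, part (a) suffices if $b_N$ is bounded. So assume $b_N\to\infty$, and put
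$$\hat S=(S_N-\sqrt2\,\varepsilon^{3/2}N)/a_N,\qquad \hat Z=(Z-2\eta N)/b_N .$$
Fix $t\in\mathbb R$ and tilt the law by $e^{t\hat Z}$. The result is again a block model, with a parameter $\varepsilon+O(\eta/b_N)=\varepsilon+O(\sqrt{\varepsilon/N})$ in place of $\varepsilon$. This changes the centering in (a) by $O(\varepsilon\sqrt N)=o(a_N)$. Thus $\hat S\Rightarrow\chi$ under the tilted law as well, and for bounded continuous $F$,
$$\mathrm E\big[F(\hat S)e^{t\hat Z}\big]\longrightarrow \mathrm E[F(\chi)]\,e^{t^2/2}.$$
All exponential moments of $\hat Z$ stay bounded, so $(\hat S,\hat Z)\Rightarrow(\chi,\xi)$. The squares of both coordinates are uniformly integrable. Since $L_N=N+S_N-Z$ and the limit laws are continuous, both claims follow. ∎

## 3 Combinatorics of the repeated letters

In this section $x,y$ are arbitrary binary sequences, and we set $x_0=y_0=1$. A position $s\ge1$ is a *repeat* of $x$ if $x_s=x_{s-1}$. Let $A(i)$ be the number of repeats in $[1,i]$, and let $R(i)=i-A(i)$. Up to an error of one, $R(i)$ is the number of runs of $x_1\cdots x_i$. Define $A',R'$ in the same way for $y$, and put $L(i,j)=|\mathrm{LCS}(x_1\cdots x_i,\,y_1\cdots y_j)|$.

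Call $(i,j)$ a *match* if $x_i=y_j$, or equivalently if $R(i)\equiv R'(j)\pmod 2$. For a match, define
$$r(i,j)=\frac{R(i)+R'(j)}2,\qquad \varphi(i,j)=\big(i-r(i,j),\ j-r(i,j)\big)\in\mathbb Z^2 .$$
A *corner* is a match $(s,t)$ in which both $s$ and $t$ are repeats. Its *site* is $\varphi(s,t)$, and $\Xi$ is the set of all these sites. For a corner, $(s-1,t-1)$ is a match with the same value of $r$, and $\varphi(s-1,t-1)=\varphi(s,t)-(1,1)$.

Inequalities between points hold coordinatewise; $p<p'$ means that both are strict. Write $(z,z']=\{p\in\mathbb Z^2:z<p\le z'\}$. Let $\ell(\omega)$ be the greatest length of a chain $p_1<p_2<\cdots$ in a finite set $\omega$, and put
$$G(z,z')=\ell\big(\Xi\cap(z,z']\big).$$

**Theorem 3.1.** *For every match $(i,j)$,*
$$L(i,j)\le r(i,j)+G\big(0,\varphi(i,j)\big),$$
*with equality if $\varphi(i,j)\ge0$.*

**Example 3.1.** For the sequences of Section 1.1, $r(7,7)=5$ and $\varphi(7,7)=(2,2)$. The corners are $(5,4)$ and $(7,2)$, with sites $(2,1)$ and $(4,-1)$. Only the first lies in $(0,(2,2)]$, so $L(7,7)=5+1$.

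**Lemma 3.1.** *If $(s,t)$ is a corner, $(i,j)$ is a match and $\varphi(s,t)\le\varphi(i,j)$, then $(s,t)\le(i,j)$.*

**Proof.** By symmetry, suppose that $s>i$. The coordinates of $\varphi(s,t)$ add up to $A(s)+A'(t)$. If $t>j$, this exceeds $A(i)+A'(j)$, a contradiction. If $t\le j$, the first coordinate of $\varphi(s,t)-\varphi(i,j)$ is at least $s-i-(R(s)-R(i))/2>0$, again a contradiction. ∎

**Lemma 3.2.** *Let $(i,j)\le(i',j')$ be matches with $\varphi(i,j)\le\varphi(i',j')$. Then $x_{i+1}\cdots x_{i'}$ and $y_{j+1}\cdots y_{j'}$ have a common subsequence of length $r(i',j')-r(i,j)$.*

**Proof.** By symmetry, assume that $R'(j')-R'(j)=b$ and $R(i')-R(i)=b+2k$ with $k\ge0$. The required length is $b+k$. The second coordinate of the hypothesis says that $j'-j\ge b+k$, so the piece of $y$ has at least $k$ repeats. Keep $k$ of them, together with its $b$ other letters.

The letters of the piece of $x$ that are not repeats form an alternating sequence of length $b+2k$, starting with $1-x_i=1-y_j$. Embed the kept letters into it greedily. Each repeat uses two positions and each other letter uses one, so the embedding succeeds. ∎

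**Proof of Theorem 3.1.** Let $L=L(i,j)$. Let $(i_1,j_1)<\dots<(i_L,j_L)$ be the matches of an LCS, and $(i_0,j_0)=(0,0)$. The integers $H_k=k-r(i_k,j_k)$ start at $0$ and satisfy $H_L\ge H:=L-r(i,j)$. They increase by at most one at each step. An increase forces $R$ and $R'$ to stay constant, so it occurs only at a corner.

Suppose $H\ge1$, and consider the first times at which $H_k$ equals $1,\dots,H$. We have
$$\varphi(i_k,j_k)=(i_k-k+H_k,\ j_k-k+H_k).$$
Here $i_k-k$ and $j_k-k$ are nondecreasing and lie in $[0,i-L]$ and $[0,j-L]$. These times therefore give a chain of $H$ points in $\Xi\cap(0,\varphi(i,j)]$. This proves the inequality.

Now let $\varphi(i,j)\ge0$, and take corners $(s_k,t_k)$ whose sites form a longest chain. By Lemma 3.1, we may apply Lemma 3.2 from $(0,0)$ to $(s_1-1,t_1-1)$, from each $(s_k,t_k)$ to $(s_{k+1}-1,t_{k+1}-1)$, and from the last corner to $(i,j)$. If the chain is empty, apply it from $(0,0)$ to $(i,j)$. The pieces give $r(i,j)$ letters in total, and each corner gives one more. ∎

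For $p=(u,v)$, call $\tau(p)=u+v$ its *row* and $d(p)=u-v$ its *diagonal*. Then
$$p\in\Xi\iff \text{there are repeats } s \text{ of } x \text{ and } t \text{ of } y \text{ with } s-t=d(p),\ \ A(s)+A'(t)=\tau(p). \tag{3.1}$$
Such a pair is automatically a match, because $\tau(p)\equiv d(p)\pmod2$.

## 4 High probability events

In this section each position of $x$ and $y$ is a repeat with probability $\varepsilon$, independently. Put
$$q=\varepsilon/2,\qquad g(u,v)=2\sqrt{quv},\qquad \Delta=(\sqrt\varepsilon K)^{1/3},$$
where $K$ is an integer with $\varepsilon^{-1/2}\le K\le\varepsilon^{-5/4}$. Note that $\max(1,\varepsilon K)\le\Delta\le\varepsilon^{-1/4}$.

**Theorem 4.1.** *There is an absolute constant $C_1$ such that the following holds for $\varepsilon^{-1/2}\kappa^{C_1}\le K\le\varepsilon^{-5/4}\kappa^{-C_1}$.*

*(a) W.o.p., $|G(z,z')-g(z'-z)|\le\Lambda\Delta$ for all $z\le z'$ in $\{0,\dots,K\}^2$.*

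*(b) As $\varepsilon\to0$, $\big(G(0,(K,K))-\sqrt{2\varepsilon}\,K\big)/(\sqrt qK)^{1/3}$ converges to $\chi$ in law, with convergence of the second moment.*

The constant $C_1$ is chosen last. The powers $\Lambda$ in this section do not depend on it.

### 4.1 Independent sites

Let $\Pi\subset\mathbb Z^2$ contain each site independently with probability $q$, independently of $x,y$. Define $G^\circ$ like $G$, with $\Pi$ in place of $\Xi$.

Let $\mathcal L(\lambda)$ be the length of a longest chain of a homogeneous Poisson process in a rectangle, with $\lambda$ points on average. We use three known facts.

1. $(\mathcal L(\lambda)-2\sqrt\lambda)/\lambda^{1/6}\Rightarrow\chi$ as $\lambda\to\infty$ [3].
2. $\mathrm P(|\mathcal L(\lambda)-2\sqrt\lambda|\ge s\lambda^{1/6})\le Ce^{-cs}$ for $\lambda\ge1$ and $s\ge0$ ([3, 15]; see [5, Section 1.2]).
3. Take a Poisson process of intensity $q'$ in $[0,u]\times[0,v]$. Consider only chains whose successive points differ by at least $1$ in both coordinates. For every integer $m\ge0$, the longest one has length at most $m$ with probability $\mathrm P\big(\mathcal L(q'(u-m)_+(v-m)_+)\le m\big)$ [4, Theorem 1].

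**Lemma 4.1.** *Theorem 4.1 holds with $G^\circ$ in place of $G$.*

**Proof.** We obtain $\Pi$ by rounding up the points of a Poisson process of intensity $q'=-\log(1-q)$. With $\lambda=q'uv$, fact 3 gives
$$\mathrm P\big(\mathcal L(q'(u-m)_+(v-m)_+)>m\big)\le\mathrm P\big(G^\circ(0,(u,v))>m\big)\le\mathrm P(\mathcal L(\lambda)>m).$$
For $m\le3\sqrt\lambda$ we have $\sqrt{q'(u-m)_+(v-m)_+}\ge\sqrt\lambda-3q'(u+v)$. Also $2\sqrt\lambda=g(u,v)+O(\varepsilon K)$ for $u,v\le K$. Fact 2, with monotonicity in $\lambda$ when $\lambda<1$, yields
$$\mathrm P\big(|G^\circ(0,(u,v))-g(u,v)|\ge s\Delta\big)\le Ce^{-cs}.$$
This gives (a) and the uniform integrability needed in (b). The convergence in law follows from fact 1, since $\varepsilon K=o(\Delta)$. ∎

### 4.2 Corners in one row

Put
$$w=\lceil1/\varepsilon\rceil,\qquad h=\lceil\varepsilon^{-1/2}\rceil,\qquad M=4\lceil\kappa^3\rceil .$$
Fix $z<z'$ in $\{0,\dots,K\}^2$. Let $\delta(\tau)$ be the diagonal at which the segment from $z$ to $z'$ meets row $\tau$. The function $\delta$ is $1$-Lipschitz. Define the strip
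$$\mathcal D=\mathcal D(z,z')=\{p\in(z,z']:\ |d(p)-\delta(\tau(p))|\le w\}.$$
Let $G_\tau$ be the length of a longest chain in $\mathcal D$ that uses $\Xi$ in rows at most $\tau$ and $\Pi$ in later rows. Thus $G_0=\ell(\Pi\cap\mathcal D)$ and $G_{2K}=\ell(\Xi\cap\mathcal D)$.

**Proposition 4.1.** *For $M<\tau\le2K$ and every integer $m$,*
$$\big|\mathrm P(G_\tau\ge m)-\mathrm P(G_{\tau-1}\ge m)\big|\le\Lambda\varepsilon\,\mathrm P\big(|G_{\tau-1}-m|\le\Lambda\big)+\text{negligible}.$$

The proof occupies this subsection and the next. We may assume that row $\tau$ meets $\mathcal D$. Fix an integer $d_0$ with $|d_0-\delta(\tau)|\le1$.

Let $\Omega$ be the event that, in each sequence, every interval of $k$ positions in $[1,\varepsilon^{-4}]$ contains between $\varepsilon k/2-\kappa^2$ and $2\varepsilon k+\kappa^2$ repeats. By Chernoff's bound, $\Omega$ holds w.o.p. On $\Omega$, all positions considered below are smaller than $\varepsilon^{-4}$.

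Give position $s$ of $x$ the *clock* $s$, and position $t$ of $y$ the clock $t+d_0$. Let $\mathcal N(c)$ count the repeats with clock at most $c$. Let $c_0$ be the first $c$ with $\mathcal N(c)\ge\tau-M/2$, so that $\mathcal N(c_0)\le\tau-M/2+1$. Let $\mathcal F$ be the $\sigma$-field of the letters up to the stopping time $c_0$.

Call a position *fresh* if its clock exceeds $c_0$. Given $\mathcal F$, the fresh positions are repeats independently with probability $\varepsilon$. Call a corner *old* if neither of its positions is fresh.

Consider a corner whose site lies in $\mathcal D$, in row $\tau-j$ with $j\ge0$. Its two clocks $c_-\le c_+$ differ by at most $w+j+1$. On $\Omega$,
$$\mathcal N(c_-)\le\tau-j\le\mathcal N(c_+)\le\mathcal N(c_-)+j/4+3\kappa^2 .$$
Comparison with $\mathcal N(c_0)$ gives three facts on $\Omega$.

- If $j\ge M$, the corner is old.
- If $j=0$, both of its positions are fresh.
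- If $j<M$, both clocks lie in $W=[c_0-4Mw,\ c_0+4Mw]$. Here we use that any $4Mw$ consecutive positions contain at least $2M-\kappa^2$ repeats.

The window $W$ has length at most $\Lambda/\varepsilon$, and on $\Omega$ it contains at most $\Lambda$ repeats. Hence, on $\Omega$, the set $\Xi\cap\mathcal D$ has at most $\Lambda$ points in the rows $(\tau-M,\tau]$.

Let $O$ be the set of sites in $\mathcal D$ of old corners. It is $\mathcal F$-measurable and lies in rows below $\tau$. Let $U$ consist of the other points of $\Xi\cap\mathcal D$ in rows below $\tau$. Let $V$ and $V'$ be the parts of $\Xi\cap\mathcal D$ and $\Pi\cap\mathcal D$ in row $\tau$.

Finally, let $\Omega_0\in\mathcal F$ be the event $\mathrm P(\Omega^c\mid\mathcal F)\le\mathrm P(\Omega^c)^{1/2}$. It holds w.o.p., and it implies every $\mathcal F$-measurable consequence of $\Omega$.

**Lemma 4.2.** *Let $p,p'\in\mathcal D$, with $p$ in row $\tau$ and $p'$ in the rows $(\tau-M,\tau]$. On $\Omega_0$:*

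*(i) $\mathrm P(p\in V\mid\mathcal F)=q+{}$negligible.*

*(ii) $\mathrm P(\Omega,\ p'\in U\cup V\mid\mathcal F)\le\Lambda\varepsilon$. If $p\ne p'$, then $\mathrm P(\Omega,\ p\in V,\ p'\in U\cup V\mid\mathcal F)\le\Lambda\varepsilon^2$.*

*(iii) $\mathrm P(\Omega,\ \ell(U\cup V)\ge2\mid\mathcal F)\le\Lambda\varepsilon$.*

**Proof.** (i) Put $d=d(p)$, so that $|d|\le\tau$ and $|d-d_0|\le w+1$. Let $\Sigma_s=A(s)+A'(s-d)$ and $s_0=\max(c_0+2w,\tau)$. For $s>s_0$, the positions $s$ of $x$ and $s-d$ of $y$ are fresh. On $\Omega$,
$$\Sigma_{s_0}\le\max\big(\mathcal N(c_0+4w),\ 6\varepsilon\tau+2\kappa^2\big)\le\tau-M/4 .$$
By (3.1), $p\in V$ exactly when $\Sigma$ jumps from $\tau-2$ to $\tau$. After $s_0$, the nonzero jumps of $\Sigma$ are i.i.d. and independent of the past. They equal $2$ with probability $\pi=\varepsilon/(2-\varepsilon)$, and $1$ otherwise. Such a walk visits the level $k$ above its start with probability $(1-(-\pi)^{k+1})/(1+\pi)$. Since $k\ge M/4-2$ w.o.p., the required probability is $\pi/(1+\pi)=q$ up to a negligible error.

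(ii) The diagonal of a site is prescribed, so either position of its corner determines the other. For $p'$ there are at most $|W|$ candidates with two fresh positions. There are at most $\Lambda$ candidates with exactly one, since the other position must be a known repeat in $W$. The total probability is at most $|W|\varepsilon^2+\Lambda\varepsilon\le\Lambda\varepsilon$.

Given a candidate for $p'$, at most $|W|$ candidates for $p$ are disjoint from it, and each needs two further fresh repeats. At most two candidates share a position with it, and each needs one further fresh repeat. This gives another factor $\Lambda\varepsilon$.

(iii) Suppose that corners $(s,t),(s',t')$ have sites $\varphi(s,t)<\varphi(s',t')$ in $U\cup V$. Lemma 3.1, applied to the match $(s'-1,t'-1)$, gives $s<s'$ and $t<t'$. The rows differ by less than $M$, so $|(s'-s)-(t'-t)|\le M$. One of $s,t$ is fresh, say $s$, and then $s'$ is fresh too. Condition also on $y$. There are at most $\Lambda$ choices of $(t,t')$, at most $|W|$ of $s$, and then at most $2M+1$ of $s'$. Each choice has probability $\varepsilon^2$. ∎

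### 4.3 Number of pivotal sites

Let $\mathcal D_+$ be the part of $\mathcal D$ in rows above $\tau$. Put $\Pi_+=\Pi\cap\mathcal D_+$ and $\hat G=\ell(O\cup\Pi_+)$. A site $p\in\mathcal D$ in the rows $(\tau-M,\tau]$ is *pivotal* if $\ell(O\cup\Pi_+\cup\{p\})=\hat G+1$. Let $\mathcal P$ be the set of pivotal sites.

These rows contain up to about $Mw$ sites. The next lemma shows that, in mean square, at most $\Lambda\sqrt w$ of them are pivotal. It needs no information on the longest chains of the dependent set $O$.

**Lemma 4.3.** *On $\Omega_0$, for every $m$,*
$$\mathrm E\big[|\mathcal P|^2\,\mathbf 1\{|\hat G-m|\le M\}\ \big|\ \mathcal F\big]\le\frac\Lambda\varepsilon\,\mathrm P\big(|\hat G-m|\le\Lambda\ \big|\ \mathcal F\big)+\text{negligible}.$$

**Proof.** Condition on $\mathcal F$, so that $O$ is fixed. If $\tau(z')\le\tau+h$, the rows in question contain at most $\Lambda h$ sites of $\mathcal D$, and the claim is immediate. Assume $\tau(z')>\tau+h$.

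Call $\omega\subset\mathcal D_+$ *sparse* if every square of side $100h$ contains at most $\kappa^2$ of its points. Since $qh^2=O(1)$, the set $\Pi_+$ is sparse w.o.p. Fix a sparse value $\omega$ of $\Pi_+$.

Discard from $\mathcal P$ the sites with $|d(p)-d_0|>w-10h$, and the sites with $p<o$ for some $o\in O$. This removes at most $\Lambda h$ sites, because $O$ has at most $\Lambda$ points in rows above $\tau-M$. Let $Q$ count the ordered pairs of remaining sites whose diagonals differ by more than $10h$. Each site has at most $\Lambda h$ others within that distance, so
$$|\mathcal P|^2\le4Q+\Lambda/\varepsilon. \tag{4.1}$$

*A local modification.* For a remaining site $p$, choose a chain of length $\hat G+1$ in $O\cup\omega\cup\{p\}$. List its points from $p$ onwards as $p=p_0<p_1<\cdots$, and append $z'+(1,1)$ to the list. The points of the chain after $p$ belong to $\omega$, and at most $\kappa^2$ of them have row at most $\tau+h$. Hence there are an index $j$ with $\tau(p_j)\le\tau+h$ and a unit coordinate vector $e$ such that
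$$(p_{j+1}-p_j)\cdot e>h':=\lfloor h/(3\kappa^2)\rfloor .$$
Let $\mathcal B=\{b\in\mathbb Z^2:\ p\le b\le p_j,\ \tau(b)>\tau\}$. For an integer $k\in(M,h']$, modify $\omega$ in two steps.

1. Apply a permutation of $\mathcal B\cup(\mathcal B+ke)$ that translates $\mathcal B$ by $ke$. Choose it by a fixed rule from $\mathcal B$, $k$ and $e$.
2. Add the point $p+ke$, if it is not already present.

All affected sites have rows in $(\tau,\tau+2h]$ and diagonals within $3h$ of $d(p)$. They lie in $(z,z']$ by the choice of $e$, and hence in $\mathcal D_+$.

The points $p_{j+1},p_{j+2},\dots$ are unaffected, since their coordinate orthogonal to $e$ exceeds that of $p_j$. Replacing $p_0,\dots,p_j$ by their translates therefore gives a chain of length $\hat G+1$ in the union of $O$ and the modified configuration.

*Two modifications.* For a pair $(p,p')$ counted by $Q$, and $k,k'\in(M,h']$, perform both modifications, and call the result $\omega^*$. They affect disjoint sets of sites, so they commute. Neither disturbs the chain created by the other: in the rows $(\tau,\tau+2h]$, the chain created for $p$ stays within $3h$ of the diagonal $d(p)$, and likewise for $p'$.

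At most two points are added, and at most $\Lambda$ points are moved. Thus
$$\mathrm P(\Pi_+=\omega^*)\ge q^2\,\mathrm P(\Pi_+=\omega),\qquad 1\le\ell(O\cup\omega^*)-\hat G\le\Lambda. \tag{4.2}$$

*The map $(\omega,p,p',k,k')\mapsto\omega^*$ is at most $\Lambda$-to-one.* Given $\omega^*$, choose a longest chain of $O\cup\omega^*$ by a fixed rule. It is longer than $\hat G$, so it uses a site affected by one of the two modifications. Say this is the modification for $p$, at the cost of a factor $2$.

Let $b$ be the first point of the chain in a row above $\tau$. The points $p+ke$ and $p_j+ke$ belong to $\omega^*$ and lie in the square of side $20h$ centered at $b$. This square contains at most $\kappa^2+2$ points of $\omega^*$, because $\omega$ is sparse and points move by at most $3h$ in each coordinate.

The modification can be undone from the following data: these two points, the vector $e$, the row of $p$, and whether a point was added in the second step. There are at most $\Lambda$ possibilities for these data. After undoing it, we have $\omega$ with only the other modification applied, and there is still a chain longer than $\hat G$. The same argument recovers that modification in at most $\Lambda$ ways.

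Summing (4.2) over all tuples gives
$$q^2(h'-M)^2\ \mathrm E\big[Q\,;\ \Pi_+\text{ sparse},\ |\hat G-m|\le M\ \big|\ \mathcal F\big]\le\Lambda\,\mathrm P\big(|\hat G-m|\le\Lambda\ \big|\ \mathcal F\big).$$
Since $q^2(h'-M)^2\ge\varepsilon/\Lambda$, the lemma follows from (4.1). ∎

**Proof of Proposition 4.1.** Condition on $\mathcal F$ and $\Pi_+$, and assume $\Omega_0$. This fixes $\hat G$ and $\mathcal P$. Lemma 4.2 still applies, and $V'$ is independent of $x,y$.

On $\Omega$, both $G_\tau$ and $G_{\tau-1}$ lie in $[\hat G,\hat G+M]$. The difference of the two conditional probabilities is therefore negligible unless $|\hat G-m|\le M$.

Except with probability $\Lambda\varepsilon$, the event $\Omega$ holds and neither $U\cup V$ nor $U\cup V'$ contains a chain of length two. For $U\cup V$ this is Lemma 4.2(iii). For $U\cup V'$, use also that $|U|\le\Lambda$ and that each point of $U$ is below at most $M$ sites of row $\tau$. Outside this exceptional event,
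$$G_\tau=\hat G+\mathbf 1\{(U\cup V)\cap\mathcal P\neq\emptyset\},\qquad G_{\tau-1}=\hat G+\mathbf 1\{(U\cup V')\cap\mathcal P\neq\emptyset\}.$$
By Bonferroni's inequalities and Lemma 4.2(i),(ii), the probability that $V$ meets $\mathcal P$ while $U$ does not is
$$q\,|\{p\in\mathcal P:\tau(p)=\tau\}|+O(\Lambda\varepsilon^2|\mathcal P|^2)+\text{negligible}.$$
The same formula holds for $V'$, so the first terms cancel. Up to a negligible error, the conditional difference is at most
$$\Lambda\varepsilon\,(1+\varepsilon|\mathcal P|^2)\,\mathbf 1\{|\hat G-m|\le M\}.$$
Take expectations, apply Lemma 4.3, and use that $|\hat G-G_{\tau-1}|\le M$ on $\Omega$. ∎

### 4.4 Removing the strip

**Proof of Theorem 4.1.** The replacement of rows is a Lindeberg scheme, with local dependence handled as in the Chen–Stein method [2]. To remove the strip we use the curvature argument familiar from transversal fluctuations [11].

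In row and diagonal coordinates, $g=\sqrt q\,\tau\sqrt{1-(d/\tau)^2}$. The second derivative of $\sqrt{1-\theta^2}$ is at most $-1$. Hence, for $p\in(z,z']\setminus\mathcal D$,
$$g(p-z)+g(z'-p)\le g(z'-z)-\frac{\sqrt q\,w^2}{K}\le g(z'-z)-\tfrac12\kappa^{C_1}\Delta. \tag{4.3}$$
If a longest chain passes through $p$, its length is the sum of the optimal lengths in $(z,p]$ and $(p,z']$. For large $C_1$, Lemma 4.1 and (4.3) thus show that $G_0=G^\circ(z,z')$ w.o.p. Since $|G_M-G_0|\le M$, we obtain $|G_M-g(z'-z)|\le\Lambda\Delta$ w.o.p.

Let $\sigma$ be $\Delta$ times a sufficiently large fixed power of $\kappa$, and define
$$F(k)=\min\Big(1,\ \exp\Big(\pm\frac{k-g(z'-z)}\sigma-\kappa^2\Big)\Big),$$
with either sign. Then $\mathrm EF(G_M)$ is negligible. Moreover, $|F(m)-F(m-1)|\le10F(k)/\sigma$ whenever $|m-k|\le\sigma$. Multiplying Proposition 4.1 by $|F(m)-F(m-1)|$ and summing over $1\le m\le2K$ gives
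$$\mathrm EF(G_\tau)\le(1+\Lambda\varepsilon/\sigma)\,\mathrm EF(G_{\tau-1})+\text{negligible}.$$
By the choice of $\sigma$, we have $\Lambda\varepsilon/\sigma\le\varepsilon/\Delta\le1/K$. So $\mathrm EF(G_{2K})$ is negligible for both signs. A union bound shows that w.o.p.
$$\big|\ell(\Xi\cap\mathcal D(z,z'))-g(z'-z)\big|\le\kappa^2\sigma\quad\text{for all } z<z' \text{ in } \{0,\dots,K\}^2. \tag{4.4}$$

Choose $C_1$ so that $\kappa^{C_1}\Delta>6\kappa^2\sigma$. We claim that (4.4) forces $G(z,z')=\ell(\Xi\cap\mathcal D(z,z'))$ for all these pairs. Otherwise, take a counterexample with the fewest rows. One of its longest chains contains a point $p\notin\mathcal D$. The rectangles $(z,p]$ and $(p,z']$ have fewer rows, and $G=g=0$ for an empty rectangle. Thus (4.3) and (4.4) give
$$G(z,z')=G(z,p)+G(p,z')<g(z'-z)-\kappa^2\sigma,$$
which contradicts (4.4). This proves the claim, and (a).

For (b), take $z=0$ and $z'=(K,K)$, and sum Proposition 4.1 over $m$ and $\tau$. This gives
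$$\sum_m|\mathrm P(G\ge m)-\mathrm P(G^\circ\ge m)|\le\Lambda(1+\varepsilon K).$$
The left side equals $\mathrm E|G-G^\circ|$ in the quantile coupling. By (a) and Lemma 4.1, $|G-G^\circ|\le\Lambda\Delta$ w.o.p. Hence
$$\mathrm E(G-G^\circ)^2\le\Lambda(1+\varepsilon K)\Delta\le\Lambda\kappa^{-C_1/3}\Delta^2 .$$
For large $C_1$ this is $o(\Delta^2)$, and (b) follows from Lemma 4.1. ∎

## 5 Fluctuations in the block model

For intervals $I,J$ of block indices, let $X_I,Y_J$ be the corresponding pieces of $X,Y$. Define the *size*, *slope* and *score* of the rectangle $I\times J$ by
$$n=|I|+|J|,\qquad \theta=\frac{(1+\varepsilon-2\eta)(|I|-|J|)}{\varepsilon n},\qquad S=|\mathrm{LCS}(X_I,Y_J)|+Z_X+Z_Y-\frac n2 .$$
Here $Z_X,Z_Y$ count the empty blocks of $X_I,Y_J$. The score of the full square is $S_N$.

When rectangles are placed corner to corner, $n$ and $n\theta$ are additive and $S$ is superadditive. Also $|S|\le3n$, and changing one block changes $S$ by at most $3$.

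### 5.1 From blocks to Markov chains

**Lemma 5.1.** *Let $n\le\varepsilon^{-3}$. The blocks can be coupled with independent sequences $x,y$ as in Section 4, with repeat probability $\varepsilon'=\varepsilon+O(\varepsilon^2)$, and with a match $(i,j)$, so that w.o.p.*
$$S=L(i,j)-r(i,j)+O\big(\Lambda(1+\varepsilon^2n)\big),$$
$$\varphi(i,j)=\frac{\varepsilon n}2\,(1+\theta,\ 1-\theta)+O\big(\Lambda(1+\sqrt{\varepsilon n})\big).$$

**Proof.** Put $\beta=\Lambda(1+\varepsilon^2n)$ and $\rho=(\varepsilon-\eta)/(1-\eta)$. Continue the blocks of $X_I$ indefinitely. Lengthen each block of length $2$ by an independent geometric number of letters, so that a nonempty block has length $k$ with probability $(1-\rho)\rho^{k-1}$. W.o.p. this adds at most $\beta$ letters to $X_I$.

In the new sequence, a letter repeats its predecessor if the block continues, or if an odd number of empty blocks lies between them. These events are independent, with probability
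$$\varepsilon'=\rho+(1-\rho)\frac\eta{1+\eta}=\varepsilon+O(\varepsilon^2).$$
Let $x$ be the part after the first letter $1$, and construct $y$ in the same way. W.o.p., $X_I$ and $Y_J$ differ from prefixes $x_1\cdots x_i$ and $y_1\cdots y_j$ by $O(\beta)$ insertions and deletions. Increasing $j$ until $(i,j)$ is a match preserves this.

An isolated interior empty block removes two runs. W.o.p. there are at most $\beta$ pairs of adjacent empty blocks. If $D_X$ counts the blocks of length $2$ in $X_I$, then
$$R(i)=|I|-2Z_X+O(\beta),\qquad i=|I|+D_X-Z_X+O(\beta),$$
and similarly for $y$. Hence $r(i,j)=n/2-Z_X-Z_Y+O(\beta)$, which gives the first claim.

Up to $O(\beta)$, the first coordinate of $\varphi(i,j)$ is $(|I|-|J|)/2+D_X+Z_Y$. This variable has mean $\varepsilon n(1+\theta)/2$, and the other coordinate is symmetric. The second claim follows from Chernoff's bound and $\varepsilon^2n\le\sqrt{\varepsilon n}$. ∎

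**Proof of Theorem 2.3(a).** Apply Lemma 5.1 with $n=2N$ and $\theta=0$. Choose integers $K_\pm=\varepsilon N\pm\Lambda\sqrt{\varepsilon N}+O(1)$. By Theorem 3.1 and monotonicity, w.o.p.
$$G(0,(K_-,K_-))-\Lambda(1+\varepsilon^2N)\le S_N\le G(0,(K_+,K_+))+\Lambda(1+\varepsilon^2N).$$
Fix $C_0\ge C_1+1$ so large that $\Lambda(1+\varepsilon^2N)=o(a_N)$ throughout the range. We have
$$\sqrt{2\varepsilon'}K_\pm=\sqrt2\,\varepsilon^{3/2}N+o(a_N),\qquad \big(\sqrt{\varepsilon'/2}\,K_\pm\big)^{1/3}\sim a_N .$$
By Theorem 4.1(b), both normalized bounds converge to $\chi$ and have uniformly integrable squares. The exceptional event contributes negligibly, since $|S_N|\le6N$. ∎

**Proof of (2.3).** The choice of first letters changes the numerator by at most $\Lambda$ w.o.p. For $\eta=0$, the lengthened blocks in Lemma 5.1 are the runs of the Markov chain. The case of $N$ runs therefore follows from Theorem 2.3(a).

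For $N$ letters, take the parts of $x,y$ after their first letters $1$, and a match $(i,j)=(N,N)+O(\Lambda)$. W.o.p. both coordinates of $\varphi(i,j)$ equal $(A(N)+A'(N))/2+O(\Lambda)$, and so lie between $K_-$ and $K_+$. The same two bounds apply. ∎

### 5.2 Slopes of an optimal alignment

From now on $N\ge N_*$, and $\Lambda$ may depend on $C_0$. Put $n_0=\lfloor N_*\rfloor$ and $\nu=\varepsilon^{3/2}/\sqrt2$. Define the concave function
$$f(\theta)=\begin{cases}\sqrt{1-\theta^2},&|\theta|\le1/2,\\ (2-|\theta|)/\sqrt3,&|\theta|>1/2.\end{cases}$$

**Lemma 5.2.** *There is $\sigma_0=\Lambda\varepsilon^{-1/4}$ such that a rectangle of size $n\in[n_0,10n_0]$ satisfies, w.o.p.,*
$$S\le\nu nf(\theta)+\sigma_0,\qquad\text{and}\qquad S\ge\nu nf(\theta)-\sigma_0\ \text{ if } |\theta|\le1/2. \tag{5.1}$$

**Proof.** Use Lemma 5.1, Theorem 3.1 and Theorem 4.1(a) with $K=\lceil20\varepsilon n_0\rceil$.

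For $|\theta|\le3/4$, they give $S=\nu n\sqrt{1-\theta^2}+O(\Lambda\varepsilon^{-1/4})$. Here the error in $\varphi(i,j)$ contributes only $O(\Lambda\varepsilon\sqrt n)$.

For $3/4<|\theta|\le3/2$, they give $S\le\nu n\big(\sqrt{(1-\theta^2)_+}+o(1)\big)$. On this range, $f$ exceeds the square root by a positive constant.

For $|\theta|>3/2$, use $L(i,j)\le\min(i,j)$. Then $L(i,j)-r(i,j)$ is at most the smaller coordinate of $\varphi(i,j)$, so $S\le-\varepsilon n|\theta|/7\le\nu nf(\theta)$. ∎

Read an optimal alignment of $X$ and $Y$ from left to right. Step right whenever a block of $X$ is completed, and up whenever a block of $Y$ is completed. Empty blocks are completed at once. This gives a lattice path $\Gamma$ from $(0,0)$ to $(N,N)$.

Each point of $\Gamma$ corresponds to a cut of the alignment, up to two letters in each sequence. The part of an optimal alignment between two cuts is itself optimal. Hence there is a function $\Phi$ on $\Gamma$ such that the score of the rectangle between $P\le P'$ on $\Gamma$ satisfies
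$$S(P,P')=\Phi(P')-\Phi(P)+O(1). \tag{5.2}$$

Let $n_1=2N$ if $N\le\varepsilon^{-40}$, and $n_1=\lceil\varepsilon^{-20}\rceil$ otherwise. A rectangle of size $n_1$ is *regular* if it has the following three properties.

- (R1) $|S-\mathrm ES|\le\kappa\sqrt{n_1}$.
- (R2) All its subrectangles with size in $[n_0,10n_0]$ satisfy (5.1).
- (R3) For each interval of blocks of $X$ or of $Y$, the conditional probability that (R2) fails after resampling this interval is at most $\varepsilon^{10}$.

Regularity depends only on the blocks of the rectangle. It holds w.o.p., by the Azuma–Hoeffding inequality, Lemma 5.2 and Markov's inequality.

Cut $\Gamma$ into $m=\lfloor2N/n_1\rfloor$ *pieces* of size $n_1$ and a remainder. A piece is *good* if its rectangle is regular and has $|\theta|\le1/4$.

Let $P\le P'$ be points of a regular piece, spanning a rectangle of size $n\ge n_0$ and slope $\theta$. With $\zeta=\Lambda\varepsilon^{1/2}$,
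$$S(P,P')\le\nu n(f(\theta)+\zeta),\qquad\text{and}\qquad S(P,P')\ge\nu n(f(\theta)-\zeta)\ \text{ if }|\theta|\le1/3. \tag{5.3}$$
For the upper bound, cut $\Gamma$ into parts with sizes in $[n_0,2n_0]$, and use (5.2), (R2) and concavity. For the lower bound, make such cuts along the straight segment and use superadditivity. Rounding changes the slopes by only $O(1/(\varepsilon n_0))$.

**Lemma 5.3.** *Every good piece can be cut into parts, called links, with sizes in $[n_0,2n_0]$ and slopes in $[-1/3,1/3]$.*

**Proof.** Repeatedly bisect every part of size greater than $2n_0$. Suppose that a part has slope $\theta$ with $|\theta|\le1/3$, and that its halves have slopes $\theta_1,\theta_2$. By (5.2) and (5.3), the average of $f(\theta_1)$ and $f(\theta_2)$, weighted by size, is at least $f(\theta)-3\zeta$. On the other hand,
$$f(\theta_i)\le f(\theta)+f'(\theta)(\theta_i-\theta)-\tfrac12\min\big(|\theta_i-\theta|,\tfrac16\big)^2 .$$
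The linear terms average to zero, so $|\theta_i-\theta|=O(\sqrt\zeta)$. There are $O(\kappa)$ generations. By induction, all slopes have absolute value at most $1/4+O(\kappa\sqrt\zeta)\le1/3$. ∎

The next lemma adapts the coarse-graining arguments of [1, 10].

**Lemma 5.4.** *The expected number of pieces that are not good is at most $\varepsilon^8m$.*

**Proof.** If $N\le\varepsilon^{-40}$, the only piece has slope $0$ and is regular w.o.p. So let $N>\varepsilon^{-40}$, and put $k=\lceil\varepsilon^{30}N\rceil$.

There are at most $\binom{N+k}{k}^2(n_1+1)^k\le\varepsilon^{-81k}$ increasing sequences of $k$ rectangles of size $n_1$ with disjoint projections. Within one such sequence, the events of regularity are independent. So the probability that $\Gamma$ has $k$ irregular pieces is negligible, and their expected number is $O(\varepsilon^{10}m)$.

Let $s^*$ be the largest expected score of a rectangle of size $n_1$. Lemma 5.2 and superadditivity give $s^*\ge(1-o(1))\nu n_1$. Translating a rectangle or exchanging its two sides changes its expected score by $O(1)$. Alternating the best shape with its mirror image therefore gives
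$$\mathrm ES_N\ge ms^*-O(m+n_1).$$

A regular piece has score at most $s^*+\kappa\sqrt{n_1}$. If it is not good, (5.3) bounds its score by $s^*-c\nu n_1$, with $c>0$ absolute. Sum over the pieces using (5.2), and compare with the lower bound. The expected number of regular pieces that are not good is at most
$$O\!\left(\frac{m\kappa\sqrt{n_1}+n_1(1+\varepsilon^{10}m)}{\nu n_1}\right)=O(\kappa\varepsilon^{17/2}m).\qquad∎$$

### 5.3 Mean and variance for long sequences

**Proof of Theorem 2.3(b).** Lemma 5.2 and superadditivity along the diagonal give $\mathrm ES_N\ge2\nu N(1-\zeta)$. Conversely, (5.2), (5.3) and Lemma 5.4 give
$$\mathrm ES_N\le2\nu N(1+\zeta)+O(1+\varepsilon^8N).$$
Since $\nu\zeta\le\Lambda\varepsilon^2$, this proves the claim on the mean.

Divide the blocks of each sequence into consecutive intervals of $n_0$ blocks, the last one possibly shorter. Let $S_N^T$ be the score after resampling the interval $T$. The Efron–Stein inequality [18] states that
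$$\mathrm{VAR}[S_N]\le\sum_T\mathrm E\big[(S_N-S_N^T)_+^2\big].$$

Suppose that $T$ lies in the projection of a good piece. Both sides of a link are at least $n_0/3$, so $T$ meets the projections of at most five links. These links span a rectangle, from $P$ to $P'$ say, with size in $[n_0,10n_0]$ and $|\theta|\le1/3$. By superadditivity and (5.2),
$$S_N-S_N^T\le S(P,P')-S^T(P,P')+O(1).$$
By (R2) and (R3), the right side is at most $2\sigma_0+O(1)$, except with conditional probability $\varepsilon^{10}$ given the original blocks. In every case $|S_N-S_N^T|\le3n_0$.

Every other interval $T$ meets the projection of a piece that is not good, of the remainder, or of two different pieces. By Lemma 5.4 and the choice of $n_1$, the expected number of these intervals is $O(\varepsilon^8N/n_0)$. Therefore
$$\mathrm{VAR}[S_N]=O\!\left(\frac N{n_0}\big(\sigma_0^2+\varepsilon^8n_0^2\big)\right)\le\Lambda\varepsilon^{7/4}N.\qquad∎$$

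**Proof of (2.2).** Take $\eta=0$ and lengthen the blocks as in Lemma 5.1. This produces $N$ runs of the Markov chain and adds $O(\varepsilon^2N)$ letters on average. For fixed $\varepsilon$, the total length of these runs divided by $N$ tends to $1/(1-\varepsilon)$ in $L^1$. Letting $N\to\infty$ in Theorem 2.3(b) gives
$$\frac\gamma{1-\varepsilon}=1+\sqrt2\,\varepsilon^{3/2}+O(\Lambda\varepsilon^2),$$
which implies (2.2). ∎
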